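# Approximating cuts under arbitrarily many budget constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given a directed graph with $n$ vertices and $m$ arcs, and $k$ non-negative cost functions, each with a budget. The number $k$ is part of the input. Weighted-sum methods find an $s$-$t$ cut that exceeds the budgets by a factor of at most $k$. For every fixed $\epsilon>0$ we obtain the factor $n^{\epsilon}(\log N)^{O(1/\epsilon^2)}$, where $N=n+m+k$, by a randomized algorithm with polynomial expected running time. The same result holds for multicuts in undirected graphs. It follows that min-max correlation clustering in general weighted graphs can be approximated within $O(n^\epsilon)$, improving the earlier ratio $O(\sqrt n)$. For fixed $k$, we show that the weighted-sum trade-off is optimal under the Small-Set Expansion Hypothesis, unless P = NP.

**Keywords:** multicriteria optimization, minimum cut, correlation clustering, approximation algorithms.

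## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n\ge 2$ vertices and $m\ge1$ arcs, and let $s,t$ be distinct vertices. We are also given non-negative cost functions $c_1,\dots,c_k$ on $E$ and budgets $D_1,\dots,D_k$. The MULTICRITERIA $s$-$t$ CUT PROBLEM asks for a set $F\subseteq E$ that meets every $s$-$t$ path and satisfies $c_i(F)\le D_i$ for all $i$. In the MULTICRITERIA MULTICUT PROBLEM the graph is undirected, and $F$ must separate every pair in a given list of terminal pairs.

An *$\alpha$-approximation algorithm* either reports correctly that no solution meets the budgets, or returns a solution with $c_i(F)\le\alpha D_i$ for all $i$. Throughout, $N=n+m+k$ and $L=\lceil\log_2N\rceil$.

Marathe et al. [12] showed how to turn a $\rho$-approximation for one criterion into an approximation for two. Levin [9] gave a strongly polynomial version with ratios $(1+\frac1\gamma)\rho$ and $(1+\gamma)\rho$. With $k$ criteria this approach gives the ratio $k\rho$, so it loses a factor of $k$ even when the single-criterion problem is solved exactly.

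For several problems this loss is now known to be avoidable. Li, Xu and Zhang [10] obtained a polylogarithmic ratio for $s$-$t$ paths in quasi-polynomial time. Bamas, Li and Rohwedder [2] obtained ratios of roughly $n^\epsilon$ in polynomial time for a large class of problems based on dynamic programming.

Minimum cut has no such dynamic program, and its multicriteria version is harder. With two criteria it is already strongly NP-hard and has no fully polynomial approximation scheme [1, 13]; see also [4]. When $k$ is unbounded, Kasperski and Zieliński [8] ruled out the ratio $\log^{1-\epsilon}k$, unless NP has quasi-polynomial algorithms.

On the algorithmic side, all ratios that we know of are fixed powers of $k$ or of the size of the graph. This is so even when there is one criterion per vertex, measuring the weight of the cut edges at that vertex. For this case, and more generally for min-max correlation clustering in weighted graphs, Charikar, Gupta and Schwartz [5] gave an $O(\sqrt n)$-approximation. Kalhan, Makarychev and Zhou [7] treated other norms.

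For every integer $p\ge1$ we present a randomized algorithm, for both problems above, with approximation ratio
$$n^{4/p}L^{O(p^2)}$$
and expected running time $N^{O(p)}L^{O(p^2)}$. Its answer is always correct, and the number of operations does not depend on the sizes of the costs. Two choices of $p$ are of particular interest.

- For fixed $\epsilon>0$, the choice $p=\lceil4/\epsilon\rceil$ gives the ratio $n^\epsilon L^{O(1/\epsilon^2)}$ in polynomial time.
- The choice $p=\lceil(\log N/\log\log N)^{1/3}\rceil$ gives the ratio $2^{O((\log N)^{2/3}(\log\log N)^{1/3})}=N^{o(1)}$ in quasi-polynomial time.

The idea is to cut inside a thin random slab of a fractional solution. This shrinks the graph by a factor $K=\lceil n^{1/p}\rceil$ and roughly preserves expected costs. However, it may multiply the cost of some criterion by $K$, and simply repeating the step would compound these factors. We show that between two such steps the problem can be split into subproblems of two kinds. Those of the first kind are much smaller. Those of the second kind are few, and in each of them the fractional solution is conditioned on two more vertices. The conditioning restores the budget constraints, so the factors $K$ no longer compound.

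Several ingredients are borrowed. The relaxation is that of Sherali and Adams [16]. Conditioning is used to obtain concentration in [2, 10, 15]. The geometric radii in Lemma 1 come from Linial and Saks [11]. The distinction between small and large in-balls and out-balls appears in the directed decomposition of Bernstein, Nanongkai and Wulff-Nilsen [3].

Section 2 describes the relaxation, Section 3 treats $s$-$t$ cuts, and Section 4 treats multicuts. In Section 5 we return to a fixed number of criteria.

## 2 The relaxation

We first round the costs. If $c_i(e)>D_i$, we set $\hat c_i(e)=2$ and call $e$ *forbidden*. Otherwise we set $\hat c_i(e)=\lfloor mc_i(e)/D_i\rfloor/m$, or $\hat c_i(e)=0$ if $D_i=0$. Every solution that meets the budgets has $\hat c_i$-cost at most 1. Conversely, if $F$ contains no forbidden arc, then
$$c_i(F)\le(\hat c_i(F)+1)D_i. \tag{1}$$
From now on we use only the vectors $\hat c(e)=(\hat c_1(e),\dots,\hat c_k(e))$. Inequalities between vectors are coordinatewise.

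The relaxation describes the source side $S$ of a random cut through its small marginals. It has a variable $y(W,A)\ge0$ for all $A\subseteq W\subseteq V$ with $|W|\le2p+3$, which stands for the probability that $S\cap W=A$. We require $y(\emptyset,\emptyset)=1$ and
$$y(W,A)=y(W\cup\{v\},A)+y(W\cup\{v\},A\cup\{v\})\qquad(v\notin W,\ |W|<2p+3).$$
Every event that depends on at most $2p+3$ vertices then has a well-defined probability $\mu[\cdot]$, which is linear in $y$.

For every event $\omega$ of the form $S\cap W=A$ with $|W|\le2p$, and for every $i$, we require
$$\sum_{(u,v)\in E}\hat c_i(u,v)\,\mu[\omega,\ u\in S,\ v\notin S]\le\mu[\omega]. \tag{2}$$
For the $s$-$t$ cut problem we add the constraint $\mu[s\in S,\ t\notin S]=1$.

This linear program has size $N^{O(p)}$ and coefficients of $O(\log N)$ bits. If $F$ meets the budgets, then the set of vertices reachable from $s$ in $G-F$ gives a feasible point. Hence, if the program is infeasible, we report that there is no solution. Otherwise we fix a feasible point.

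A *condition* is an event $\omega$ as in (2) with $\mu[\omega]>0$. For a condition $\omega$, let
$$d_\omega(u,v)=\mu[u\in S,\ v\notin S\mid\omega].$$
We write $d_\omega(e)$ for an arc $e=(u,v)$, and we omit the subscript for the trivial condition $W=\emptyset$. The function $d_\omega$ need not be symmetric, but $d_\omega(u,u)=0$. It satisfies the triangle inequality, because $W$ and any three other vertices have a joint distribution. By (2),
$$\sum_{e\in E}\hat c_i(e)\,d_\omega(e)\le1\qquad\text{for every condition }\omega\text{ and every }i. \tag{3}$$

If $e=(u,v)$ is forbidden, then (2) for the event $\{u\in S,\ v\notin S\}$ gives $2d(e)\le d(e)$. Thus $d_\omega(e)=0$ for every $\omega$. We will only select arcs that have positive length under some condition, so (1) will apply.

## 3 An $n^{4/p}L^{O(p^2)}$-approximation algorithm for $s$-$t$ cuts

Let $K=\lceil n^{1/p}\rceil$ and $R=n^{1/p^2}$. For $U\subseteq V$, let $E(U)$ be the set of arcs with both ends in $U$.

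A *task* is a tuple $\tau=(U,\omega,f,g)$. Here $U\subseteq V$, $\omega$ is a condition, $g>0$, and $f:U\to\mathbb R$ satisfies
$$f(v)-f(u)\le d_\omega(u,v)\qquad(u,v\in U). \tag{4}$$
A *crossing* of $\tau$ is a directed walk in $G[U]$ that starts at a vertex with $f\le0$ and ends at a vertex with $f\ge g$. A task with $|U|\le1$ has no crossing. The *load* of $\tau$ is the vector
$$\lambda(\tau)=\frac1g\sum_{e\in E(U)}d_\omega(e)\,\hat c(e).$$
The goal of a task is to meet all of its crossings, and its load is the cost of doing so fractionally.

The following lemma produces tasks that live in balls.

**Lemma 1** *Let $\omega$ be a condition, let $C\subseteq Y\subseteq V$, and let $g>0$. Put $B(z)=\{v\in Y:d_\omega(z,v)\le g/12\}$. In expected polynomial time we can find tasks $\tau_z=(U_z,\omega,f_z,\frac{g}{48L})$, for $z\in C$, with the following properties.*

*(a) $U_z\subseteq B(z)$, and every vertex lies in at most $2L$ of the sets $U_z$.*

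*(b) Let $P$ be a walk in $G[Y]$ that meets $C$ and whose arcs satisfy $d_\omega(e)<\frac g{48L}$. Suppose that for every $z\in C$, some prefix of $P$ contains all the vertices of $P$ and ends outside $B(z)$. Then $P$ contains a crossing of some $\tau_z$.*

**Proof:** Order $C$ arbitrarily and let $\delta=g/(24L)$. For each $z\in C$, independently draw an integer $X_z\ge0$ with $\Pr[X_z\ge j]=2^{-j}$. Define an inner ball and an outer ball by
$$I_z=\{v\in Y:d_\omega(z,v)\le\delta X_z\},\qquad O_z=\{v\in Y:d_\omega(z,v)\le\delta(X_z+1)\}.$$
Let
$$U_z=O_z\setminus\bigcup_{z'<z}I_{z'},\qquad f_z(v)=d_\omega(z,v)-\delta X_z .$$
The triangle inequality gives (4).

For all $v$ and $z$ we have $\Pr[v\in I_z\mid v\in O_z]\ge1/2$. Once $v$ lies in an inner ball, it lies in no later set $U_z$. Hence $v$ lies in more than $2L$ of these sets with probability at most $2^{-2L}$. Also $\Pr[X_z\ge2L]=2^{-2L}$. With probability at least $1-2n/N^2\ge1/2$, none of these events occurs, and we repeat the drawing until this is the case. Then $\delta(X_z+1)\le g/12$ for all $z$, which proves (a).

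For (b), let $z$ be the first vertex of $C$ such that $I_z$ meets $P$. It exists because $P$ meets $C$ and every vertex of $C$ lies in its own inner ball. By the choice of $z$, all vertices of $P$ in $O_z$ belong to $U_z$.

Follow $P$ from its first visit to $I_z$ until $f_z\ge\delta/2$ for the first time. This happens because $P$ later reaches a vertex outside $B(z)$. Every arc raises $f_z$ by less than $\delta/2$, so the subwalk stays in $O_z$. It is therefore a crossing of $\tau_z$. ■

The proof uses only the triangle inequality and $d_\omega(z,z)=0$. We may therefore apply it with all arcs and distances reversed, and then replace $f_z$ by $\frac g{48L}-f_z$. In this *reversed form* of the lemma, $B(z)=\{v\in Y:d_\omega(v,z)\le g/12\}$. Its part (b) applies in particular to walks that start outside every $B(z)$.

### Splitting a task

The algorithm maintains a set $F$ of arcs. To *split* a task $\tau=(U,\omega,f,g)$ it performs three steps.

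**Step 1 (long arcs).** Add to $F$ every $e\in E(U)$ with $d_\omega(e)\ge\frac g{48KL}$. These arcs cost at most $48KL\,\lambda(\tau)$.

**Step 2 (small balls).** Let
$$U^-=\{v\in U:f(v)\le g/3\},\qquad U^+=\{v\in U:f(v)\ge2g/3\}.$$
Define
$$B^-(v)=\{u\in U^-:d_\omega(u,v)\le g/12\}\quad(v\in U^-),$$
$$B^+(v)=\{u\in U^+:d_\omega(v,u)\le g/12\}\quad(v\in U^+).$$
Such a ball is *small* if it has fewer than $|U|/R$ vertices, and *large* otherwise. Let
$$C^-=\{v\in U^-:f(v)\ge g/4,\ B^-(v)\text{ is small}\},$$
$$C^+=\{v\in U^+:f(v)\le3g/4,\ B^+(v)\text{ is small}\}.$$
Apply Lemma 1 to $C^+\subseteq U^+$, and its reversed form to $C^-\subseteq U^-$. The resulting tasks are the *ball children* of $\tau$. Each has fewer than $|U|/R$ vertices.

**Step 3 (large balls).** Greedily choose a set $Z^-\subseteq U^-$ that meets every large ball $B^-(v)$, and a set $Z^+\subseteq U^+$ that meets every large ball $B^+(v)$. At each greedy step, some vertex lies in at least a $1/R$ fraction of the remaining balls. Hence
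$$|Z^-|,\ |Z^+|\le R\ln n+1\le2RL.$$

For every pair $(z,z')\in Z^-\times Z^+$ we create one *pair child*, as follows. By (4),
$$d_\omega(z,z')\ge f(z')-f(z)\ge g/3. \tag{5}$$
So the event $\omega'=\omega\cap\{z\in S,\ z'\notin S\}$ has positive probability. We will see that it involves at most $2p$ vertices, so it is a condition. For every arc $e$,
$$d_{\omega'}(e)\le\frac{d_\omega(e)}{d_\omega(z,z')}\le\frac3g\,d_\omega(e). \tag{6}$$

Let $\varphi(v)=\mu[v\notin S\mid\omega']$, and note that $\varphi(v)-\varphi(u)\le d_{\omega'}(u,v)$. Put $\theta_q=\frac14+\frac q{4K}$ and consider the disjoint slabs
$$U_q=\{v\in U:\theta_q\le\varphi(v)<\theta_{q+1}\},\qquad q=0,\dots,2K-1.$$
At least $K$ of them have at most $|U|/K$ vertices. Choose one of these uniformly at random. The pair child is
$$\Bigl(U_q,\ \omega',\ \varphi-\theta_q-\tfrac1{16K},\ \tfrac1{8K}\Bigr).$$

**Lemma 2** *For every choice of the slabs, every crossing of $\tau$ that avoids the arcs added in Step 1 contains a crossing of a child of $\tau$.*

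**Proof:** Let $P$ be such a crossing. Each of its arcs has $d_\omega(e)<\frac g{48KL}$, and so raises $f$ by less than $g/12$.

Let $P^-$ be the maximal prefix of $P$ inside $U^-$, and let $a$ be its last vertex. Let $P^+$ be the maximal suffix of $P$ inside $U^+$, and let $b$ be its first vertex. Then $a$ precedes $b$ on $P$. The successor of $a$ has $f>g/3$, so $f(a)>g/4$. In the same way, $f(b)<3g/4$.

Suppose that $B^+(b)$ is small, so that $b\in C^+$. By (4), every ball $B^+(z)$ with $z\in C^+$ contains only vertices with $f\le3g/4+g/12<g$. Thus $P^+$ ends outside all these balls. By Lemma 1, it contains a crossing of a ball child.

Suppose that $B^-(a)$ is small, so that $a\in C^-$. Every ball $B^-(z)$ with $z\in C^-$ contains only vertices with $f\ge g/4-g/12>0$. Thus $P^-$ starts outside all these balls, and the reversed form of Lemma 1 applies.

In the remaining case both balls are large. Pick $z\in Z^-\cap B^-(a)$ and $z'\in Z^+\cap B^+(b)$, and consider the child of this pair. By (5),
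$$\varphi(a)\le\frac{d_\omega(z,a)}{d_\omega(z,z')}\le\frac14,\qquad1-\varphi(b)\le\frac{d_\omega(b,z')}{d_\omega(z,z')}\le\frac14 .$$
Let $f'=\varphi-\theta_q-\frac1{16K}$ be the function of the child. Then $f'(a)<0$ and $f'(b)\ge\frac3{16K}$.

On the part of $P$ from $a$ to $b$, take the first vertex with $f'\ge\frac1{8K}$ and the last vertex before it with $f'\le0$. By (6), every arc of $P$ raises $f'$ by less than $\frac1{16K}$. Hence all vertices of the subwalk between these two, including its ends, satisfy
$$-\frac1{16K}<f'<\frac3{16K}.$$
They therefore lie in $U_q$, and the subwalk is a crossing of the child. ■

**Lemma 3** *The ball children of $\tau$ have total load at most $96L^2\lambda(\tau)$. The pair children have expected total load at most $96R^2L^2\lambda(\tau)$. Every coordinate of the load of every pair child is at most $8K$.*

**Proof:** The sets $U^-$ and $U^+$ are disjoint, so by Lemma 1 every arc lies in at most $2L$ ball children. These children keep the condition $\omega$ and divide $g$ by $48L$. This gives the first claim.

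The load of a pair child is $8K\sum_{e\in E(U_q)}d_{\omega'}(e)\hat c(e)$, so the third claim follows from (3). Moreover,
$$\mathbb E\Bigl[8K\sum_{e\in E(U_q)}d_{\omega'}(e)\hat c(e)\Bigr]\le8\sum_{e\in E(U)}d_{\omega'}(e)\hat c(e)\le24\,\lambda(\tau).$$
Here the first inequality uses that the slabs are disjoint and each is chosen with probability at most $1/K$. The second is (6). There are at most $4R^2L^2$ pairs, and the second claim follows. ■

The third claim is where the conditioning is needed. Its bound does not depend on $g$ or on the number of earlier splits.

### The algorithm

We start with $F=\emptyset$ and one task. It has vertex set $V$, the trivial condition, $f(v)=d(s,v)$ and $g=1$. Every $s$-$t$ path is a crossing of this task, and by (3) its load is at most 1 in every coordinate.

The initial task has *type* $(0,0)$. If a task has type $(h,j)$, its pair children have type $(h+1,j)$ and its ball children have type $(h,j+1)$. Tasks with at most one vertex are discarded.

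A task of type $(h,j)$ has at most $n/(K^hR^j)$ vertices. Therefore every task that is kept satisfies
$$h<p\qquad\text{and}\qquad j<p^2. \tag{7}$$
Its condition involves at most $2h$ vertices. Hence the events $\omega'$ of Step 3 involve at most $2p$ vertices, as promised.

We process the types in order of increasing $h+j$. Let $\Lambda_{h,j}$ be the largest coordinate of the total load of the tasks of type $(h,j)$. We split all these tasks, choosing all slabs independently. We redraw the slabs until every coordinate of the total load of the resulting pair children is at most
$$192R^2L^2\Lambda_{h,j}+16KL. \tag{8}$$
When no task remains, we return $F$.

**Theorem 4** *For every integer $p\ge1$, this is an $n^{4/p}L^{O(p^2)}$-approximation algorithm for the multicriteria $s$-$t$ cut problem in directed graphs. Its expected running time is $N^{O(p)}L^{O(p^2)}$.*

**Proof:** *Feasibility.* Suppose that some $s$-$t$ path avoids the final set $F$. It is a crossing of the initial task. A task that has a crossing is not discarded, and by Lemma 2 the path then contains a crossing of one of its children. Repeating this gives an infinite chain of tasks, contrary to (7).

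*Cost.* By Lemma 3 and (8), for $(h,j)\ne(0,0)$ we have
$$\Lambda_{h,j}\le96L^2\Lambda_{h,j-1}+192R^2L^2\Lambda_{h-1,j}+16KL, \tag{9}$$
where terms with a negative index are zero. We use only the weak bound $\Lambda_{0,0}\le96L^2$. Induction on $h+j$ gives
$$\Lambda_{h,j}\le96KL^2\,(288L^2)^j\,(576R^2L^2)^h, \tag{10}$$
because each of the three terms in (9) is at most one third of the right-hand side of (10). Therefore, for every $i$,
$$
\begin{aligned}
\hat c_i(F)&\le48KL\sum_{h<p,\ j<p^2}\Lambda_{h,j}\\
&\le K^2R^{2p}L^{O(p^2)}\\
&\le n^{4/p}L^{O(p^2)}.
\end{aligned}
$$
The first line is the cost of Step 1, summed over the types in (7). The second follows from (10). The third uses $K\le2n^{1/p}$ and $R^{2p}=n^{2/p}$. The set $F$ contains no forbidden arc, so (1) gives the claimed ratio.

*Running time.* We first show that a drawing of the slabs satisfies (8) with probability at least $1/2$. Fix a criterion. By Lemma 3, the total load of the pair children in this criterion is a sum $X$ of independent variables with values in $[0,8K]$, and
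$$\mathbb EX\le M:=96R^2L^2\Lambda_{h,j}.$$
Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,e^{X/(8K)}\le e^{2M/(8K)}$. By Markov's inequality,
$$\Pr[X>2M+16KL]\le e^{-2L}\le N^{-2}.$$
A union bound over the $k$ criteria proves the claim.

The ball children of a task on $U$ have at most $2L|U|$ vertices in total, and its pair children have at most $4R^2L^2|U|$. By (7), the number of tasks is therefore at most $nR^{2p}L^{O(p^2)}\le n^3L^{O(p^2)}$. Solving the linear program takes time $N^{O(p)}$, and so does each split in expectation. The original costs are used only to compute $\hat c$, which takes a polynomial number of arithmetic operations and comparisons. ■

## 4 Multicuts

Now let $G$ be undirected, with terminal pairs $(s_\ell,t_\ell)$. We replace every edge by two opposite arcs, each carrying the rounded cost vector of the edge. An edge is deleted if either of its arcs is put in $F$.

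In the relaxation, we replace the constraint on $s$ and $t$ by the linear constraints
$$d(u,v)=d(v,u)\quad(u,v\in V),\qquad d(s_\ell,t_\ell)\ge1/4\quad\text{for all }\ell. \tag{11}$$
These concern only the trivial condition.

To see that this is a relaxation, let $F^*$ be a multicut that meets the budgets. Put each component of $G-F^*$ into $S$ independently with probability $1/2$. This distribution satisfies (11). The arcs leaving $S$ always come from distinct edges of $F^*$, so it also satisfies (2).

The algorithm first puts into $F$ all arcs with $d(e)\ge\frac1{48L}$. It then applies Lemma 1 with the trivial condition, $C=Y=V$ and $g=1$. The resulting tasks receive type $(0,0)$, and we continue as in Section 3.

**Theorem 5** *For every integer $p\ge1$, this is an $n^{4/p}L^{O(p^2)}$-approximation algorithm for the multicriteria multicut problem in undirected graphs. Its expected running time is $N^{O(p)}L^{O(p^2)}$.*

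**Proof:** By (3), the arcs selected first cost at most $48L$ in every criterion. By (3) and Lemma 1(a), $\Lambda_{0,0}\le96L^2$, and the initial tasks have at most $2Ln$ vertices in total. So the bounds on cost and running time follow as in Theorem 4.

Suppose that some path from $s_\ell$ to $t_\ell$ contains no deleted edge. Let $P$ be the walk that follows this path to $t_\ell$ and then returns along it to $s_\ell$. By (11) and the triangle inequality, no ball of radius $1/12$ contains both terminals. For each terminal, some prefix of $P$ ends at that terminal and contains all the vertices of $P$. Thus Lemma 1(b) applies, and $P$ contains a crossing of an initial task. Lemma 2 and (7) now give a contradiction, as before. ■

Both theorems also apply to minimizing $\max_ic_i(F)$. Let $\beta\ge0$ be the smallest number for which $\{e:\max_ic_i(e)\le\beta\}$ is a solution. The optimum lies in $[\beta,m\beta]$. Trying the common budgets $2^j\beta$ for $0\le j\le\lceil\log_2m\rceil$ loses only another factor of 2.

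In *min-max correlation clustering*, each edge of a simple undirected graph has a non-negative weight and a sign. Given a partition of the vertices, a positive edge *disagrees* if it joins different parts, and a negative edge disagrees if it lies inside a part. The goal is to minimize, over all partitions, the largest total weight of disagreeing edges at a vertex.

**Corollary 6** *For every fixed $\epsilon>0$, min-max correlation clustering in general weighted graphs has a randomized $O(n^\epsilon)$-approximation algorithm with polynomial expected running time.*

**Proof:** We use the reduction to multicut of Demaine et al. [6], with one criterion for each original vertex. Keep the positive edges. Replace each negative edge $e=uv$ by a new vertex $x_e$, an edge $ux_e$, and the terminal pair $(x_e,v)$. The edge that represents an original edge $uv$ costs the weight of $uv$ in criteria $u$ and $v$, and zero in all others.

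For any partition, the edges that represent its disagreements form a multicut. Conversely, given a multicut $F$, partition the original vertices according to the components left after deleting $F$. Every disagreement is then represented in $F$. So the two optima are equal, and approximate solutions carry over.

The new instance has $N=O(n^2)$. Theorem 5 with $p=\lceil9/\epsilon\rceil$ gives the result. ■

## 5 Discussion

Our ratio improves on $k$ only when there are many criteria. We close by showing that for a fixed number of criteria no constant improvement should be expected.

Suppose that $\sum_i1/\alpha_i\le1$ and that the budgets are positive and can be met. A minimum cut for the weights $\sum_ic_i/(\alpha_iD_i)$ has weight at most 1, so it satisfies $c_i(F)\le\alpha_iD_i$ for all $i$. For $k=2$ this is the trade-off $(1+\frac1\gamma,1+\gamma)$ of [9, 12].

Its optimality is a short consequence of the main theorem of Raghavendra, Steurer and Tulsiani [14], which we use in the following form. Assume the Small-Set Expansion Hypothesis. Then for every integer $q\ge2$ and all $\delta,T>0$ there is an $\eta>0$ for which it is NP-hard to distinguish the two cases below. The input is a graph $H$ with edge weights $w$ of total weight 1, and $\pi$ is the probability measure on its vertices proportional to weighted degree.

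- *Yes:* The vertices can be partitioned into $q$ parts of measure $1/q$ so that the edges between different parts weigh at most $\eta$.
- *No:* The edges leaving any set of measure in $[\delta,1-\delta]$ weigh more than $T\eta$.

**Proposition 7** *Assume the Small-Set Expansion Hypothesis and P $\ne$ NP. Fix $k\ge2$ and $\alpha_1,\dots,\alpha_k\ge1$ with $\sum_i1/\alpha_i>1$. No polynomial-time algorithm finds an $s$-$t$ cut with $c_i(F)\le\alpha_iD_i$ for all $i$ whenever the budgets can be met. This holds even in undirected graphs.*

**Proof:** Choose positive rationals $\beta_i$ with sum 1, and a rational $\delta>0$, such that $\alpha_i(\beta_i+\delta)<1-2\delta$ for all $i$. Let $q$ be a common denominator of the $\beta_i$, and let $T=k/\delta$.

For every vertex $v$ of $H$, create a path $s=v_0,v_1,\dots,v_k=t$. Its $i$-th edge costs $\pi(v)$ in criterion $i$ and zero in the others. For every edge $uv$ of $H$ and every $0<i<k$, add an edge $u_iv_i$ that costs $\delta w(uv)/(k\eta)$ in every criterion. Set $D_i=\beta_i+\delta$.

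In the Yes case, group the parts into $k$ classes of measures $\beta_1,\dots,\beta_k$. Cut the paths of class $i$ at their $i$-th edges. The resulting cut meets all the budgets.

In the No case, suppose that some cut has $c_i(F)\le\alpha_iD_i<1-2\delta$ for all $i$. Let $S_i$ be the set of vertices $v$ for which $v_i$ is on the side of $s$. The edges of $H$ leaving $S_i$ weigh at most $k\eta/\delta=T\eta$, so $\pi(S_i)\notin[\delta,1-\delta]$. Since $\pi(S_0)=1$ and $\pi(S_k)=0$, some $i$ satisfies $\pi(S_{i-1})-\pi(S_i)>1-2\delta$. Then $c_i(F)>1-2\delta$, a contradiction. ■

For unbounded $k$, a gap remains between the nearly logarithmic lower bound of [8] and the ratio of Theorem 4. We do not know whether a polylogarithmic ratio is possible, even in quasi-polynomial time.
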